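# Ranking Large Catalogs from Noisy Choices: Capacity, Verification, and Their Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company wants to rank $K$ products by showing subsets of them to consumers, whose votes are noisy and may be selected adversarially from a known convex set of distributions. We study the minimax expected number of votes as $K\to\infty$. First, we prove a coding theorem for any fixed finite family of label-symmetric question formats that includes noisy pairwise comparisons. Ordering all but a fraction $\gamma$ of the products, with fixed error probability $\delta$, takes $(1-\delta)(1-\gamma)K\log K/C$ votes to first order, where $C$ is the largest worst-case Shannon capacity of a format. Second, we study exact ranking from $p$-separable choices with $\delta\to0$. With unrestricted displays it takes $K\log(K/\delta)/((1-p)\log(1/p))$ votes to first order. With pairs, the cost is known to be a search term plus a verification term. We show that when $\log(1/\delta)=o(\log K)$, this additive law fails for every finite display cap $m\ge3$ and every $p\in(0,1)$, because one vote can serve both purposes. In the same regime, the cap raises the coefficient of $K\log K$ by $(1+o(1))/\log m$ as $m\to\infty$.

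*Key words:* sequential learning, noisy sorting, dynamic assortments, channel capacity, preference learning

## 1. Introduction

**Problem Overview.** Feng, Caldentey and Ryan (2022) ask how a company should compose the displays that it shows to consumers when it knows little about their choice behavior. They assume only *$p$-separability*: in any display, a product is chosen at most $p$ times as often as any better product. They find the best product at the optimal worst-case rate when $K$ is fixed and the error probability $\delta$ vanishes. They leave open constrained displays, complete rankings, other noise models, and other kinds of feedback.

Behind these extensions lies one question: how much is a vote on many products worth, compared with a vote on two? For complete rankings, the fixed-$K$ theory says that it is worth little more. Pairs are optimal up to a factor $1+p<2$ (Yang and Feng 2026). That theory, however, counts only the votes needed to *verify* a ranking. It treats the votes needed to *find* one of the $K!$ candidates as a constant. We let $K$ grow, so that both costs count.

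**Summary of Methodology and Results.** Our results concern the minimax expected number of votes, with the noise class fixed and known.

1. *Search runs at Shannon capacity* (Theorem 1). Take any finite family of label-symmetric formats that includes noisy pairs, such as choices, best–worst questions and partial rankings. Then approximate ranking proceeds at the worst-case capacity of the best format.
2. *Exact ranking* (Theorem 2). For $p$-separable choices from at most $m$ products and $\delta\to0$, the cost lies between the maximum and the sum of a search term $K\log K/C_m$ and a verification term $K\log(K/\delta)/D_m$. Both constants are explicit. This determines the leading term when there is no cap, and for every cap when $\log(1/\delta)\gg\log K$.
3. *Search and verification overlap* (Theorem 3). Suppose also that $\log(1/\delta)=o(\log K)$. Gu and Xu (2023) show that the sum is necessary for pairs. We show that it can be beaten for every finite $m\ge3$ and every $p$.
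4. *The overlap is limited* (Theorem 4). In that regime, the cap costs $(1+o(1))/\log m$ in the coefficient of $K\log K$ as $m\to\infty$. The verification term alone would suggest a cost exponentially small in $m$.

For example, let $p=0.9$. In approximate ranking, a choice among ten products is worth about 32 pairwise votes. In the regime of items 3 and 4, exact ranking takes about $902\,K\log K$ votes with pairs and $95\,K\log K$ with unrestricted displays. We do not determine the exact constant in that regime for a given finite $m\ge3$.

The obstacle to reaching capacity is that the company cannot encode the ranking. It can only choose whom to display. Inserting one product at a time into a sorted list does not suffice, because capacity calls for displays whose entire order is uncertain. Our policy finds such displays, and it has the following outline.

*Schematic Description*

- **Step 1.** Sort a small random sample of products and use it to build a search tree.
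- **Step 2.** Move the other products down the tree in blocks, displaying products that are nearly exchangeable given the past votes.
- **Step 3.** If an exact ranking is required, slide a window down the resulting list to certify neighbors, and repair the few mistakes.

## 2. Related Literature

Our work draws on three streams.

1. *Learning from choices.* Feng et al. (2022) build on Chernoff (1959) and identify the Ordinal Attraction (OA) model as the hardest $p$-separable model. For fixed $K$ and $\delta\to0$, Yang and Feng (2026) rank optimally without a cap and within a factor $1+p$ under a cap. Their bounds contain an additive instance-dependent constant. Our verification step uses vote differences, as these papers do. Pallone et al. (2017) relate choice queries to channel capacity in a linear utility model.

2. *Noisy sorting.* Feige et al. (1994) sort with $O(K\log K)$ noisy comparisons, and we use their idea of backtracking on a tree. Wang et al. (2022) pose the problem of the best constant. Gu and Xu (2023) solve it for pairs, and we borrow their use of random anchors and small buckets. Beigel and Gill (1990) study noiseless multiway sorting. Wang et al. (2015) give the rate–distortion function for the Ulam distance, which is our measure of approximation.

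3. *Coding with feedback and balanced queries.* Querying a posterior quantile goes back to Horstein (1963) and Burnashev and Zigangirov (1974). Keeping the queried positions as a shortlist follows Ben-Or and Hassidim (2008) and Gretta and Price (2024). The sum of a search and a verification term appears in Burnashev (1976). Komlós (1990) and Aires and Kahn (2025) find nearly balanced pairs and tuples in random linear extensions. Trotter and Winkler (1998) apply Ramsey theory to sequences of random variables.

## 3. Roadmap of Analysis and Results

Section 4 sets up the model. Section 5 gives the coding theorem. It rests on a dichotomy that holds under every posterior: either some products are nearly exchangeable and unlikely to share a bucket, or locating one product cheaply locates many others. The minimax theorem turns this Bayesian statement into a robust policy.

Section 6 computes the capacity of a choice and shows that it grows faster with the display size than the verification rate does. Section 7 treats exact ranking, where that inequality is what allows the two tasks to overlap. Proofs are in the appendices.

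## 4. Model and Problem Formulation

The products $[K]$ have an unknown ranking $\sigma$, and $i\succ j$ means that $i$ is better than $j$. We write $\Sigma_s$ for the permutations of $[s]$. Logarithms are natural.

**Definition 1 (Format).** A *format* $\varphi=(s,\mathcal Y,\mathcal P)$ consists of a display size $s\ge2$, a finite response set $\mathcal Y$ on which $\Sigma_s$ acts, and a nonempty compact convex set $\mathcal P$ of distributions on $\mathcal Y$. When $s$ distinct products fill slots $1,\dots,s$, their *pattern* $\rho\in\Sigma_s$ sends $r$ to the slot of the $r$th best. The vote is $Y=\rho\cdot Y^\circ$, where the conditional law of $Y^\circ$ given the past belongs to $\mathcal P$. ⋄

Thus $Y^\circ$ is the response expressed in relative ranks. Label symmetry means that the same set $\mathcal P$ serves for every pattern. The law selected from $\mathcal P$ may depend on $\sigma$, the display and the history. A ranking together with such a selection rule is an *environment*.

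Fix $p\in(0,1)$. The *choice format* of size $s$ has $\mathcal Y=[s]$ and
$$\mathcal P_s=\{P:\ P(r+1)\le pP(r)\text{ for all }r<s\}.$$
It covers every $p$-separable preference.

The company has a finite set $\Phi$ of formats that contains the choice format of size 2. A majority of $O(\log(1/\beta))$ pairwise votes orders two products with conditional error probability at most $\beta$. We call this a *$\beta$-comparison*.

**The Company's Decision Problem.** A policy selects formats and displays adaptively, possibly at random. It stops after $\tau<\infty$ votes and outputs a ranking $\hat\sigma$. The *Ulam distance* $d(\hat\sigma,\sigma)$ is the least number of products whose deletion makes the two rankings agree.

**Definition 2 (Sample complexity).** A policy is *$(u,\delta)$-accurate* if $\mathbb P(d(\hat\sigma,\sigma)\le u)\ge1-\delta$ in every environment. Let $T_\Phi(K,u,\delta)$ be the infimum, over such policies, of the worst-case value of $\mathbb E[\tau]$. We write $T_m(K,\delta)$ when $u=0$ and $\Phi$ consists of the choice formats of sizes $2,\dots,m$. The case $m=\infty$ allows all sizes. ⋄

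Unless stated otherwise, limits are taken as $K\to\infty$ with the formats fixed. All upper bounds are uniform over environments.

## 5. The Number of Votes Needed for an Approximate Ranking

For a distribution $P$ on $\mathcal Y$, let $\bar P(y)=\frac1{s!}\sum_{g\in\Sigma_s}P(g\cdot y)$. Define
$$C(\varphi)=\min_{P\in\mathcal P}\mathrm{KL}(P\,\|\,\bar P),\qquad C=\max_{\varphi\in\Phi}C(\varphi).$$
Here $\mathrm{KL}(P\|\bar P)$ is the mutual information between a uniform pattern and the vote. By symmetry, it is the Shannon capacity of that channel. The pair format ensures that $C>0$.

**Theorem 1 (Coding theorem).** *For fixed $\gamma,\delta\in(0,1)$,*
$$T_\Phi(K,\gamma K,\delta)=(1+o(1))\,(1-\delta)(1-\gamma)\,\frac{K\log K}{C}.$$

The upper bound is built from a problem of constant size. A *block* consists of $N$ products and $B+1$ further *references* whose order is known. The *label* $z_i\in\{0,\dots,B+1\}$ of product $i$ is the number of references better than it.

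**Lemma 1 (Block procedure).** *For every $\varepsilon\in(0,1)$ there are $B\ge2$, $N$, and a randomized procedure with a bounded number of votes that estimates all labels. In every environment, it uses at most $(1+\varepsilon)N\log B/C$ votes and mislabels at most $\varepsilon N$ products in expectation.*

**Algorithm 1 (Tree search).** Let $h$ be the largest integer with $B^h\le K/\log^3K$, and let $\beta=\log^{-10}K$.

- **Step 1.** Draw $B^h-1$ *anchors* uniformly at random and merge-sort them with $K^{-5}$-comparisons. Add fictitious best and worst anchors, whose comparisons are simulated. The $B^h$ gaps between anchors are the leaves of a complete $B$-ary tree. Place all other products at the root.
- **Step 2.** While an internal node holds at least $N$ products, run the block procedure on $N$ of them. The references are the anchors bounding the node's children. An estimated label in $[B]$ sends the product to that child. Any other label sends it to the parent, or keeps it at the root. A product enters a leaf only if two $\beta/2$-comparisons with the leaf's anchors confirm the move. Otherwise it stays where it is.
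- **Step 3.** Merge-sort each leaf that holds at most $\log^5K$ products, using $\beta$-comparisons. Output the leaves and anchors in order, followed by the remaining products.

The algorithm aborts with an arbitrary output if it reaches $K^2$ votes.

**Proposition 1.** *For every $\varepsilon>0$, a suitable block procedure makes Algorithm 1 satisfy $\mathbb E[\tau]\le(1+\varepsilon)K\log K/C$ for large $K$, and $\mathbb E[d(\hat\sigma,\sigma)]=O(K/\log^3K)$.*

The proofs for this section are in Appendix A.

## 6. Worst-Case Analysis: The Capacity of a Choice

Let $\vartheta=\log(1/p)$ and $Z_s=1+p+\dots+p^{s-1}$. The OA law is $f_s(r)=p^{r-1}/Z_s$. With $H$ denoting entropy, put
$$C_s=\log s-H(f_s),\qquad D_\infty=(1-p)\vartheta,\qquad D_s=D_\infty\frac{Z_{s-1}}{Z_s}=D_\infty\,(1-f_s(s)).$$

**Proposition 2.** *(i) Every $P\in\mathcal P_s$ has $P(1)\ge f_s(1)$ and $P(s)\le f_s(s)$. The choice format of size $s$ has capacity*
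$$C_s=\int_\vartheta^{s\vartheta}\Big(1-\frac{(x/2)^2}{\sinh^2(x/2)}\Big)\frac{dx}{x}.\tag{1}$$
*(ii) For $m\ge3$, we have $C_{m-1}/C_m<D_{m-1}/D_m<1$.*

*Proof.* (i) The ratio $P(r)/f_s(r)$ is nonincreasing, so $P$ is stochastically smaller than $f_s$. This gives the two inequalities. It also gives $H(P)\le-\sum_rP(r)\log f_s(r)\le H(f_s)$. Since $\bar P$ is uniform, the capacity is $C_s$.

Let $G(x)$ be the entropy of a geometric variable on $\{0,1,\dots\}$ with ratio $e^{-x}$. Its quotient and remainder modulo $s$ are independent, so $H(f_s)=G(\vartheta)-G(s\vartheta)$. Now (1) follows from $G'(x)=-x/(4\sinh^2(x/2))$.

(ii) The bracket in (1) is positive and increasing, so $C_s/\log s$ increases with $s$. The function $x\log x/(x-1)$ is strictly increasing, and $Z_{m-1}^2\ge(m-1)^2p^{m-2}$ by the AM–GM inequality. Hence
$$\frac{C_{m-1}}{C_m}\le\frac{\log(m-1)}{\log m}<1-\frac1{(m-1)^2}\le1-\frac{p^{m-2}}{Z_{m-1}^2}=\frac{Z_{m-2}Z_m}{Z_{m-1}^2}=\frac{D_{m-1}}{D_m}.\qquad\blacksquare$$

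By (1), $C_m/C_2\to(m^2-1)/3$ as $p\uparrow1$. For fixed $p$, we have $C_m=\log m-O(1)$.

## 7. Exact Ranking

### 7.1. Search plus verification

**Theorem 2.** *Let $\delta=\delta_K\to0$ at any speed, and let $\Lambda=\log(K/\delta)$. For fixed finite $m\ge2$,*
$$(1-o(1))\max\Big\{\frac{K\log K}{C_m},\frac{K\Lambda}{D_m}\Big\}\le T_m(K,\delta)\le(1+o(1))\Big(\frac{K\log K}{C_m}+\frac{K\Lambda}{D_m}\Big).$$
*Without a cap, $T_\infty(K,\delta)=(1+o(1))K\Lambda/D_\infty$.*

For the upper bound we verify the output of Algorithm 1. Put $\delta'=\delta/\log K$ and $M=\lceil\log(4K/\delta')/\vartheta\rceil$. Let $Q$ be the least integer with $(1-p)Q-Q^{2/3}\ge M$, so that $Q\sim\Lambda/D_\infty$.

To *track* an ordered pair $(i,i')$ is to keep counters $V^+$ and $V^-$ of the votes for $i$ and for $i'$. Only displays that contain both products, and that are designated before the vote is seen, are counted.

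**Algorithm 2 (Sweep and repair).** Rename the products $1,\dots,K$ in the order of the input list. Track each pair $(j,j+1)$, called pair $j$.

- **Step 1.** Start with head $q=1$. While $q<K$, display $\{q,\dots,\min(q+m-1,K)\}$ and update the counters. If a counter of some displayed pair $k$ reaches $Q$, set $q=k+1$ for the largest such $k$. At the end, *certify* pair $j$ if $V_j^+-V_j^-\ge M$.
- **Step 2.** Scan $j=1,\dots,K$ with a stack. Push $j$ if the stack is empty, or if its top is $j-1$ and pair $j-1$ is certified. Otherwise compare $j$ with the top. Push $j$ if the top is better. If it is not, remove the top and set both products aside.
- **Step 3.** Insert the products set aside into the stack by binary search.

Steps 2 and 3 use $\delta'/K^2$-comparisons. The stack scan is due to Cook and Kim (1980). The next result also allows counters to be inherited from an earlier phase.

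**Proposition 3.** *Suppose the input list is at Ulam distance $U$ from $\sigma$, with $\mathbb E[U]=o(K/\log K)$. Suppose at most $2K$ pairs are ever tracked, and every counter enters Step 1 with value at most $(1-p)Q/2$. Let $A$ be the initial value of $\sum_jV_j^+$. Then, for large $K$, Algorithm 2 is correct with probability at least $1-\delta$. Its expected number of votes is at most*
$$\frac{K\Lambda}{D_m}-\frac{\mathbb E[A]}{1-f_m(m)}+o(K\Lambda).$$

Proposition 3 and Theorem 2 are proved in Appendix B.

### 7.2. One vote can do both

For the rest of this section, let $\delta\to0$ with $\log(1/\delta)=o(\log K)$. Let $\underline t_m$ and $\overline t_m$ be the lower and upper limits of $T_m(K,\delta)/(K\log K)$. Theorem 2 and the lower bound of Gu and Xu (2023, Theorem 2), applied with flip probability $p/(1+p)$, give $\underline t_2=\overline t_2=1/C_2+1/D_2$.

**Theorem 3 (The additive law fails beyond pairs).** *For every finite $m\ge3$ and every $p\in(0,1)$,*
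$$\overline t_m<\frac1{C_m}+\frac1{D_m}.$$

The policy holds back a small fraction of the products and ranks the rest. It then shows each held-back product next to $m-1$ consecutive ranked products. Whether the newcomer wins helps to locate it. When it loses, the identity of the winner helps to verify the others. Appendix C shows that this trade is profitable because of Proposition 2(ii).

### 7.3. The price of a display cap

One might hope that large displays let the search ride on verification for free. They do not.

**Theorem 4.** *For fixed $p$, as $m\to\infty$, both $\underline t_m$ and $\overline t_m$ equal*
$$\frac1{D_\infty}+\frac{1+o(1)}{\log m}.$$

The proof, in Appendix D, shows that a policy can rarely display two true neighbors together before it has essentially located them. A vote for an already located product then says little about the rest of the ranking.

## 8. Concluding Remarks and Further Directions

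In a large catalog, a choice has two values: its capacity, which governs search, and its verification rate. Larger displays raise the first without bound and the second by a factor of at most $1+p$.

Two limitations remain. The exact constant for a given finite $m\ge3$ is open when $\log(1/\delta)=O(\log K)$. Also, the block procedure comes from Ramsey's theorem and the minimax theorem. Its size does not depend on $K$, but it is far too large for practical use. Finding a practical policy that approaches capacity is a natural next step.

## Appendix A: Proofs for Section 5

### A.1. Preliminaries

**Lemma 2.** *For all $s,L$ and $\eta>0$ there is $n_0$ with the following property. Among any $n_0$ jointly distributed variables with values in $[L]$, some $s$ have a joint law within total variation $\eta$ of an exchangeable law.*

*Proof.* Suppose there are arbitrarily long counterexamples. Fix $k\ge s$, and partition the laws on $[L]^k$ into finitely many cells of diameter at most $1/k$. By Ramsey's theorem, a long counterexample contains $2k$ variables all of whose increasing $k$-tuples have laws in one cell.

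Keep the first $k$ of these variables. Any two increasing tuples of equal length among them have laws within $1/k$, because both extend to $k$-tuples using the last $k$ variables. Along a subsequence $k\to\infty$, the finite-dimensional laws converge to those of an infinite sequence in which all increasing tuples of equal length have the same law. Such a sequence is exchangeable (Ryll-Nardzewski 1957). The first $s$ variables therefore give a contradiction for large $k$. ∎

**Lemma 3.** *If $\rho$ is uniform and, given $\rho$, the law $P_\rho$ of $\rho^{-1}\cdot Y$ belongs to $\mathcal P$, then $I(\rho;Y)\ge C(\varphi)$.*

*Proof.* For $g\in\Sigma_s$, replacing the family $(P_\rho)$ by $(P_{g\rho})$ only relabels inputs and outputs. Averaging over $g$ gives the channel in which every $P_\rho$ is replaced by their mean $P\in\mathcal P$. Mutual information is convex in the channel, so $I(\rho;Y)\ge\mathrm{KL}(P\|\bar P)$. ∎

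### A.2. Proof of Lemma 1

Let $\varphi=(s,\mathcal Y,\mathcal P)$ attain $C$.

*Step 1: A Bayesian procedure.* Fix a finitely supported prior on the environments of a block. The constants below will not depend on it.

Let $\eta>0$ be small and let $\beta_0=\eta\varepsilon^2/24$. Comparisons with two references test a claim "$z_i=z$" with error at most $\beta_0$. The test uses at most $r$ votes, where $r$ does not depend on $B$. Comparisons with all references find $z_i$ with error at most $\beta_0$, using $n=n(B)$ votes. Take $n_0$ from Lemma 2 with $L=B+2$.

All products start *active*. Join two active products $i,j$ when the posterior probability of $z_i=z_j$ is at least $\eta$. While at least $nn_0$ products are active, perform one of two moves.

- **(T)** If some $i$ has at least $n$ neighbors, estimate $z_i$. Test that label on $n$ neighbors. Each neighbor that passes receives the label and becomes inactive.
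- **(E)** Otherwise the graph has an independent set of size $n_0$. Use Lemma 2 to pick $s$ of its products whose labels are nearly exchangeable under the posterior. Display them once in format $\varphi$.

Products that remain active receive arbitrary labels.

*Step 2: Moves of type (T).* Each such move deactivates at least $n(\eta-2\beta_0)\ge n\eta/2$ products in conditional expectation. So there are at most $2N/(n\eta)$ of them in expectation. Together they use at most $2N(r+1)/\eta$ votes and assign at most $2\beta_0N/\eta=\varepsilon^2N/12$ wrong labels in expectation.

*Step 3: Moves of type (E).* Condition on the past. The displayed labels contain a tie with probability at most $\binom s2\eta$. Without a tie, they determine the pattern $\rho$. An exchangeable vector with random tie-breaking has a uniform pattern. Hence the law of $\rho$ is within $s^2\eta$ of uniform.

Let $\tilde\rho$ be the pattern of the labels with ties broken by slot. Given $\rho$, the law of $\rho^{-1}\cdot Y$ is a mixture of members of $\mathcal P$, so it lies in $\mathcal P$. Thus the law of $(\tilde\rho,Y)$ is within $2s^2\eta$ of a law covered by Lemma 3.

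Mutual information is uniformly continuous on the laws on $\Sigma_s\times\mathcal Y$. We can therefore fix $\eta$, independently of $B$, so that
$$I(z;Y\mid\text{past})\ge I(\tilde\rho;Y\mid\text{past})\ge C/(1+\varepsilon/4).$$
The label vector $z$ has entropy at most $N\log(B+2)$. By the chain rule, the expected number of (E) moves is at most $(1+\varepsilon/4)N\log(B+2)/C$.

*Step 4: Constants.* Choose $B$ so large that the expected number of votes is at most $(1+\varepsilon/2)N\log B/C$. Choose $N\ge12nn_0/\varepsilon^2$. By Markov's inequality, we can truncate the procedure at a fixed number of votes that it exceeds with probability at most $\varepsilon^2/12$. The expected number of wrong labels is then at most $\varepsilon^2N/4$. Therefore
$$\mathbb E\Big[\text{votes}+\frac{2\log B}{\varepsilon C}\,\text{errors}\Big]\le v:=(1+\varepsilon)\frac{N\log B}{C}.\tag{2}$$

*Step 5: Removing the prior.* There are finitely many deterministic procedures with the given bound on votes. Each environment gives a vector of expected losses (2), indexed by these procedures. We have shown that the convex hull of these vectors misses the open set in which all coordinates exceed $v$.

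A separating hyperplane has a nonnegative normal, which we scale to a probability vector. The corresponding mixture of procedures satisfies (2) in every environment. Both claims of the lemma follow from (2). ∎

### A.3. Proof of Proposition 1

Use Lemma 1 with $\varepsilon\le1/12$. Step 1 of the algorithm takes $o(K)$ votes. With probability $1-O(K^{-3})$, the anchors are sorted correctly and every gap contains at most $\log^5K$ products. The latter holds because a given run of that length misses all anchors with probability $e^{-\Omega(\log^2K)}$. Condition on this event, and ignore the abort rule for now.

Call a move *correct* if it takes a product toward its true leaf. In expectation, at most $(\varepsilon+\beta)N\le2\varepsilon N$ products of a block fail to move correctly. So the total tree distance from the products to their true leaves falls by at least $(1-4\varepsilon)N$ per block in expectation. It starts at no more than $Kh$. The expected number of votes in blocks is therefore at most
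$$\frac{Kh}{(1-4\varepsilon)N}\cdot\frac{(1+\varepsilon)N\log B}{C}\le\frac{1+\varepsilon}{1-4\varepsilon}\cdot\frac{K\log K}{C}.$$

To count the leaf checks, give length $2^{j-h}$ to the edges between depths $j$ and $j+1$. The total distance now starts at no more than $K$. A block at depth $j$ lowers it in expectation by at least
$$N2^{j-h}\Big(\frac{1-2\varepsilon}{2}-2\varepsilon\Big)\ge\frac{N2^{j-h}}4.$$
So there are at most $8K/N$ blocks at depth $h-1$ in expectation. This gives at most $8K$ checks and $8\beta K$ wrong admissions in expectation. The checks and Step 3 take $O(K(\log\log K)^2)$ expected votes.

Call a product *spoiled* if it ends at an internal node, or in a leaf that suffered a wrong admission or a wrong sorting comparison. The other products, including the anchors, are output in their true order. At most $NB^h$ products end at internal nodes. Each wrong admission or comparison accounts for at most $1+\log^5K$ spoiled products. Hence $O(K/\log^3K)$ products are spoiled in expectation.

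The abort rule applies with probability $O(\log K/K)$. In that case, and outside the conditioning event, call all products spoiled. Neither case changes the bounds. Rescaling $\varepsilon$ completes the proof. ∎

### A.4. Proof of Theorem 1

*Upper bound.* Take $\varepsilon<\min(\gamma,\delta)$. With probability $\delta-\varepsilon$, stop at once. Otherwise run Algorithm 1 on $\lceil(1-\gamma+\varepsilon)K\rceil$ products and append the rest. By Proposition 1 and Markov's inequality, this policy is $(\gamma K,\delta)$-accurate for large $K$. Let $\varepsilon\downarrow0$.

*Lower bound.* Let $P_\varphi$ attain $C(\varphi)$. Under $\mathbb P$, draw $\sigma$ uniformly and draw each $Y^\circ$ from $P_\varphi$. Under $\mathbb Q$, draw each vote from $\bar P_\varphi$, independently of $\sigma$. Under $\mathbb P$, the log-likelihood ratio has bounded increments with conditional mean at most $C$.

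Put $T=(1-\varepsilon)(1-\gamma)K\log K/C$ and $k=\lceil(1-\gamma)K\rceil$. By Azuma's inequality, the log-likelihood ratio stays below $CT+K$ up to time $T$ with probability $1-o(1)$. Under $\mathbb Q$, the output agrees with $\sigma$ on some $k$ products with probability at most $2^K/k!$. Thus
$$\mathbb P\big(\tau\le T,\ d(\hat\sigma,\sigma)\le\gamma K\big)\le o(1)+e^{CT+K}2^K/k!=o(1).$$
It follows that $\mathbb E[\tau]\ge(1-\delta-o(1))T$. The argument also covers $\gamma=0$ and $\delta\to0$. ∎

## Appendix B: Proofs of Proposition 3 and Theorem 2

### B.1. Proof of Proposition 3

*Tracked pairs.* Consider a tracked pair $(i,i')$. If $i'\succ i$, then $p$-separability makes $p^{V^--V^+}$ a supermartingale. So $V^+-V^-$ ever reaches $M$ with probability at most $p^M$. A false certificate therefore occurs with probability at most $2Kp^M\le\delta'/2$.

If $i\succ i'$, each nonzero increment of $V^--pV^+$ lies in $[-1,1]$ and has nonpositive conditional mean. By Hoeffding's lemma,
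$$\exp\big\{\mu(V^--pV^+)-\mu^2(V^++V^-)/2\big\}$$
is a supermartingale for $\mu>0$. Counters never exceed $Q$. Taking $\mu=Q^{-1/3}/2$ shows that, except with probability $e^{-Q^{1/3}/4}$,
$$V^-\le pV^++Q^{2/3}\quad\text{at all times.}\tag{3}$$

Call a pair *regular* if it is correctly ordered and satisfies (3). At most $U$ consecutive pairs of the list are wrongly ordered, since deleting a product lowers their number by at most one. So $o(K)$ pairs are irregular in expectation.

*Length of the sweep.* Let $T$ be the number of votes in Step 1. A vote for any product but the last one displayed raises some $V_j^+$. There are at most $QK-A$ such votes.

If the display has $m$ products in true order, the last is chosen with probability at most $f_m(m)$. At most $m(U+1)$ heads give any other display, and each head lasts at most $2mQ$ votes. Hence
$$(1-f_m(m))\,\mathbb E[T]\le QK-\mathbb E[A]+2m^2Q(\mathbb E[U]+1).$$
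Since $Q/(1-f_m(m))\sim\Lambda/D_m$, this is the claimed bound.

*Most pairs are certified.* Suppose that the pairs $j,\dots,j+m-2$ that exist are all regular. Consider the vote at which the head moves from a position at most $j$ to some $k+1>j$. Then $j\le k\le j+m-2$. By (3), $V_k^-<Q$, so $V_k^+=Q$.

If $k>j$, every sweep display so far that contained $k$ also contained $k-1$. Then $V_{k-1}^-\ge Q-(1-p)Q/2$, which contradicts (3) for large $K$. So $k=j$, and $V_j^+-V_j^-\ge(1-p)Q-Q^{2/3}\ge M$. The number $F$ of uncertified pairs thus has $\mathbb E[F]=o(K)$.

*Repair.* Steps 2 and 3 always make $O(K\log K)$ comparisons, each costing $O(\Lambda)$ votes. With probability at least $1-\delta'$, all comparisons and certificates are correct. The stack is then always sorted, and the output is $\sigma$.

On that event, the pairs set aside are disjoint inversions of the list, so there are at most $U$ of them. The number of comparisons is then at most $F+U+2U\lceil\log_2K\rceil$. The expected cost of repair is
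$$O(\Lambda)\,\big(\mathbb E[F]+\mathbb E[U]\log K+\delta'K\log K\big)=o(K\Lambda).\qquad\blacksquare$$

### B.2. Proof of Theorem 2

For finite $m$, the upper bound follows from Propositions 1–3 with $A=0$. For $m=\infty$, use a large finite cap, since $C_m\to\infty$ and $D_m\to D_\infty$. The lower bound $K\log K/C_m$ is in Appendix A.4.

For the other lower bound, draw $\sigma$ uniformly and let votes follow the OA law. Let $\sigma^j$ swap the products of ranks $j$ and $j+1$, and let $L_j$ be the log-likelihood ratio of $\sigma$ against $\sigma^j$. It changes only when both products are displayed. It then rises by $\vartheta$ if the better one is chosen, and falls by $\vartheta$ if the worse one is chosen.

At time $\tau$, a change of measure gives
$$\mathbb E\Big[\mathbb I\{\hat\sigma=\sigma\}\sum_je^{-L_j}\Big]=\frac1{K!}\sum_\sigma\sum_j\mathbb P_{\sigma}(\hat\sigma=\sigma^j)\le\delta.$$
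So $\sum_je^{-L_j}\le\delta\Lambda$ with probability at least $1-\delta-1/\Lambda$. On this event, Jensen's inequality yields
$$\sum_{j\in J}L_j\ge|J|\log\frac{|J|}{\delta\Lambda}\qquad\text{for every nonempty }J\subseteq[K-1].\tag{4}$$
In particular, $\sum_jL_j\ge(1-o(1))K\Lambda$.

The increments of $\sum_jL_j$ lie in $[-\vartheta,\vartheta]$. For a display of size $s\le m$, their conditional mean is at most
$$\vartheta\sum_{r<s}\big(f_s(r)-f_s(r+1)\big)=D_s\le D_m.$$
By Azuma's inequality, $\tau\le(1-\varepsilon)K\Lambda/D_m$ has probability $o(1)$. This argument includes $m=\infty$. ∎

## Appendix C: Proof of Theorem 3

### C.1. The value of a mixed display

Put $a=f_m(1)$, $b=f_m(m)$ and $\nu=D_{m-1}/D_m$. Choose $\alpha\in(0,1)$ with $\alpha a+(1-\alpha)b=1/m$.

Display a product $x$ with a *window* of $m-1$ listed products. A vote is *banked* if it goes to one of the first $m-2$ products of the window. Its *net cost* is $1-\mathbb I\{\text{banked}\}/(1-b)$, which accounts for the saving in Proposition 3.

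Suppose the window is in true order and $x$ wins with probability $t$. By Proposition 2(i), applied to the window, the expected net cost is at most
$$\ell(t)=1-(1-t)\,\frac{1-f_{m-1}(m-1)}{1-b}=1-(1-t)\nu.$$
Moreover, $t\ge a$ if $x$ is above the whole window, and $t\le b$ if it is below it.

For $c\in\{a,b\}$, the *$c$-factor* is $mc$ if $x$ wins and $(1-c)/(1-1/m)$ otherwise. Let $g_c(t)$ be its expected logarithm, an affine function of $t$. Conditioning $f_m$ to avoid its first point, or its last point, leaves a copy of $f_{m-1}$. The chain rule for relative entropy and Proposition 2(ii) therefore give
$$g_c(c)=C_m-(1-c)C_{m-1}>C_m\,\ell(c)>0.$$
Also $g_a(1)=\log(ma)>C_m=C_m\ell(1)$. The functions $g_a$ and $\ell$ increase, while $g_b$ decreases. Hence there are $\lambda>C_m$ and $g_0>0$ such that
$$g_a\ge\max\{g_0,\lambda\ell\}\ \text{ on }[a,1],\qquad g_b\ge\max\{g_0,\lambda\ell\}\ \text{ on }[0,b].\tag{5}$$

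### C.2. The policy

Fix small $\theta,\varepsilon>0$. In the $O(\cdot)$ terms involving $\theta$ below, the constants depend only on $m$ and $p$.

Hold back $\lfloor\theta K\rfloor$ uniformly random products. Run Algorithm 1 on the rest, with its parameters computed from $K$. If it aborts, append the held-back products and go directly to Algorithm 2. This event has a negligible effect on the expected cost.

Otherwise, cut the output list into consecutive windows of $m-1$ products, ignoring any remainder. Track consecutive pairs inside the windows. A window is *open* until it has been displayed $\lceil\sqrt\theta\log K\rceil$ times.

Each held-back product $x$ now takes a *turn*. Give weight 1 to every open window, and repeat the following.

1. Select a window of positive weight such that earlier windows carry at most a fraction $\alpha$ of the total weight, and later windows at most $1-\alpha$.
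2. Display it with $x$, update its counters, and set its weight to zero.
3. Multiply earlier weights by the $a$-factor and later weights by the $b$-factor.

The turn ends when its accumulated net cost reaches $(1+\varepsilon)\log K/\lambda$, or after $\lceil2\log K/g_0\rceil$ votes. By the choice of $\alpha$, the total weight never increases. Only $O(\sqrt\theta K)$ windows ever close, so for small $\theta$ a selection is always possible.

After the turn, shortlist the $\lceil\log^2K\rceil+1$ anchors nearest, on each side, to the first product of each displayed window. Include that product if it is an anchor. Binary-search for $x$ among these $O(\log^3K)$ anchors with $\beta$-comparisons. If this identifies a single leaf, put $x$ there.

Otherwise *fall back* on the noisy binary search of Feige et al. (1994) over all anchors. It takes $O(\log K)$ votes and errs with probability at most $1/K$. Its random-walk analysis needs only that each comparison is correct with conditional probability at least a fixed constant above $1/2$.

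Finally, repeat Step 3 of Algorithm 1 and run Algorithm 2. Tracked pairs that are still consecutive keep their counters.

### C.3. Analysis

*A turn finds its target.* Call a window *clean* if it contains no spoiled product, in the sense of Appendix A.3. At the start of the turn of $x$, define its *target* as the last clean open window whose first product is better than $x$. If there is none, take the first clean open window. Then $x$ is above every later clean open window and below every earlier one.

Until the target or an unclean window is displayed, (5) applies to the logarithm of the target's weight. That logarithm minus $g_0$ times the number of votes is a submartingale with bounded increments. So is that logarithm minus $\lambda$ times the net cost. The logarithm itself never exceeds $\log K$. By Azuma's inequality, a turn ends without displaying the target or an unclean window with probability $o(1)$.

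Unclean windows are displayed $O(K/\log^2K)$ times in total, in expectation. So all but $o(K)$ turns display their target, in expectation.

*Few products fall back.* Suppose the target is displayed, and fewer than $\log^2K$ products lie between $x$ and the target's first product in the true ranking. Then both anchors of the leaf of $x$ are shortlisted.

To count the remaining products, cut the true ranking at the first products of the clean windows that never close. A product that is too far from its target, or has no target, lies in a piece of length at least $\log^2K$. The long pieces contain $O(\sqrt\theta K)+o(K)$ products that were not held back, in expectation. Indeed, apart from at most $m$ per piece, these belong to closed windows, unclean windows or the remainder.

By Hoeffding's inequality, with probability $1-o(1)$, held-back products form at most a fraction $2\theta$ of every interval of length at least $\log^2K$. So $O(\theta^{3/2}K)+o(K)$ products fall back in expectation. All searches among anchors together cost $(O(\theta^{3/2})+o(1))K\log K$ expected votes.

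*Few banked votes are lost.* The anchors are a uniform sample of the whole catalog, and each held-back product is misplaced with probability $O(\beta\log\log K)$. As in Appendix A.3, the final list therefore has $O(K/\log^3K)$ spoiled products in expectation.

The first and final lists agree after we delete the held-back products and those spoiled in either list. Each deleted product accounts for at most three tracked pairs that are no longer consecutive. So $(O(\theta^{3/2})+o(1))K\log K$ banked votes are lost in expectation. The others make up $A$ in Proposition 3, whose bound on the initial counters holds for small $\theta$.

*Total.* Each turn has net cost at most $(1+\varepsilon)\log K/\lambda+1$. Adding all phases gives
$$\overline t_m\le(1+\varepsilon)\Big(\frac{1-\theta}{C_m}+\frac\theta\lambda\Big)+\frac1{D_m}+O(\theta^{3/2}).$$
Since $\lambda>C_m$, choosing $\theta$ small and then $\varepsilon$ small proves the theorem. ∎

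## Appendix D: Proof of Theorem 4

Theorem 2 gives the upper bound, because $C_m=\log m-O(1)$ and $1/D_m=1/D_\infty+O(p^m)$. For the lower bound, we show that for every $\xi\in(0,1)$,
$$\underline t_m\ge\frac1{D_\infty}+\frac{1+\underline t_m\log(1-\xi)}{\log(m/\xi)}.\tag{6}$$
Since $\underline t_m\le\overline t_2$, taking $\xi=1/\log m$ then completes the proof.

### D.1. Preliminaries

Fix $t'>\underline t_m$ and put $T=t'K\log K$. Generate $\sigma$ by ordering independent uniform values $x_1,\dots,x_K\in[0,1]$, and let votes follow the OA law. Along a subsequence of $K$, there are accurate policies with $\mathbb P(\tau\le T)$ bounded away from zero. We consider only times $t\le\min(\tau,T)$. In Steps 1 and 3 we condition on the policy's random seed.

Fix an integer $k\ge4$, and put $R=K^{-1+1/k}$ and $r=\log^2K/K$. Divide $[0,1]$ into $\lceil1/R\rceil$ equal cells. With probability $1-o(1)$, true neighbors differ in value by at most $r$, and every cell holds at most $2K^{1/k}$ products.

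Let $S_t$ be the $t$th display. The graph $G_t$ joins two products if their values differ by at most $R$ and they appear together in one of $S_1,\dots,S_t$. A product is *heavy* once it has been displayed more than $\log^3K$ times. Only $o(K)$ products ever become heavy.

A product is *exposed* at time $t$ if its component in $G_t$ has at least $k$ members or contains a heavy product. Exposure is permanent. Let $N_e$ and $N_u$ count the votes for products that are, at the time of the vote, exposed and unexposed respectively.

The *pool* $W_t$ consists of $S_t$ and all products reachable from it in fewer than $k$ steps. Here a step joins two products that were displayed together before time $t$ and were not heavy at time $t-1$. The pool is determined by the past votes, and $|W_t|\le(\log K)^{O(1)}$. It contains every unexposed component of $G_{t-1}$ that meets $S_t$.

### D.2. Main body of the proof

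*Step 1: True neighbors rarely meet before exposure.* Call a pair of true neighbors *premature* if one of them is unexposed when they are first displayed together. We claim that there are $o(K)$ such pairs with probability $1-o(1)$.

Take a premature pair $i,i'$ with $|x_i-x_{i'}|\le r$. We may assume $x_i\le1-kR$, which excludes only $o(K)$ pairs in expectation. Let $t$ be the first time at which they are connected in $G_t$, and let $X$ be the component of $i$ in $G_{t-1}$. Then $|X|<k$, $i'\notin X$, and $X\cup\{i'\}\subseteq W_t$. Moreover, the vector of values lies in the set $E$ defined by three conditions:

- $|x_i-x_{i'}|\le r$;
- all values in $X$ are at most $1-R$;
- each member of $X$ is more than $R$ away from every nonmember displayed with it before time $t$.

Fix the first $t-1$ votes and a candidate triple $(X,i,i')$ in the pool. Add $3jr$ to all values in $X$, where $j$ is an integer with $0\le j\le R/(3r)$. On $E$, this map preserves volume and the order within every earlier display. It therefore preserves the likelihood of the votes. The images of $E$ for different $j$ are disjoint, so $E$ has conditional probability at most $3r/R$.

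There are $(\log K)^{O(1)}$ candidate triples at each time. The expected number of these premature pairs is thus at most $T(\log K)^{O(1)}r/R=o(K)$, which proves the claim.

*Step 2: Verification needs votes for exposed products.* Let $J$ index the pairs of true neighbors that are not premature. By (4), on $\{\tau\le T\}$ we have $\sum_{j\in J}L_j\ge(1-o(1))K\log K$, except with probability $o(1)$.

Given the values, membership in $J$ is settled before the first vote on a display containing the pair. Both members of a pair in $J$ are exposed whenever they are displayed together. If the better one is then chosen with probability $f$, the pair contributes expected increment $\vartheta(f-pf)=D_\infty f$.

So $\sum_{j\in J}L_j-D_\infty N_e$ is a supermartingale with bounded increments. By Azuma's inequality, on $\{\tau\le T\}$ and except with probability $o(1)$,
$$N_e\ge(1-o(1))K\log K/D_\infty.\tag{7}$$

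*Step 3: Search needs votes for unexposed products.* We construct a short *advice string* that, together with the past votes, reveals the exposed products and their order.

List the products in order of exposure. Among those first exposed at time $t$, always list next, if possible, one that has an already listed neighbor in $G_t$. Newly exposed products and all their $G_t$-neighbors lie in $W_t$. For each listed product, record:

- its exposure time and its index in $W_t$;
- its rank within its cell;
- its cell, given as a bounded offset from the cell of a listed neighbor named by its index in $W_t$, or given in full if there is no such neighbor.

A cell is given in full only when an entirely unlisted component is started. That component has at least $k$ members or contains a heavy product. So this happens at most $K/k+o(K)$ times.

The exposure times form a nondecreasing sequence, for which there are $e^{O(K\log\log K)}$ possibilities. The same bound covers the indices and offsets. The ranks contribute at most $(2K^{1/k})^K$ possibilities. The advice therefore ranges over a fixed set of size at most $\exp\{(2/k+o(1))K\log K\}$.

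Each advice string $w$ defines a law $\mathbb Q_w$ on votes that does not depend on $\sigma$. With probability $\xi$, the vote is uniform on $S_t$. Otherwise it follows the OA law on the products of $S_t$ that $w$ declares exposed, in the declared order. Use the uniform law if that set is empty or $w$ cannot be decoded.

Let $w$ be the true advice. Removing products from a display only raises the OA probabilities of those that remain. So the likelihood ratio of $\mathbb P_\sigma$ to $\mathbb Q_w$ is at most $1/(1-\xi)$ for an exposed vote, and at most $m/\xi$ for an unexposed vote. For the complete transcript $\omega$,
$$\mathbb P_\sigma(\omega)\le e^{y}\,\mathbb Q_w(\omega),\qquad y=N_u\log(m/\xi)-T\log(1-\xi).$$

A transcript gives the correct output for only one ranking. Sum over transcripts and advice strings. The probability that the policy stops correctly by time $T$ with $y\le(1-3/k)K\log K$ is at most
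$$o(1)+\frac{\exp\{(1-1/k+o(1))K\log K\}}{K!}=o(1).\tag{8}$$

*Conclusion.* The event $\{\tau\le T\}$ has probability bounded away from zero, and on it $N_e+N_u\le T$. Hence (7) and (8) imply
$$t'\ge\frac1{D_\infty}+\frac{1-3/k+t'\log(1-\xi)}{\log(m/\xi)}.$$
Letting $k\to\infty$ and $t'\downarrow\underline t_m$ gives (6). ∎
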